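# Episode lengths of occupancy-equivalent Markovian policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every policy has a Markovian counterpart with the same $\gamma$-discounted occupancy measure. We ask how long the episodes of this counterpart can be when those of the original policy last at most $T$ steps. For $\gamma=1$, the worst expected length is $T$. For every $\gamma<1$, it is still bounded over all MDPs, but it equals, up to a squared logarithmic factor, a power tower of height $T-2$ and base $e^{1/(e\gamma)}$.

The passage from linear to tower growth occurs sharply at $(1-\gamma)T^2=2\pi^2$. We also determine the growth exponent for datasets of $N$ episodes, and the worst bias in the opposite mismatch, where the counterpart is built without discounting and evaluated with it.

## 1 Introduction

A history-dependent policy can be replaced by a Markovian one without changing its discounted occupancy measure. This classical fact [2, 3] was studied for Reinforcement Learning (RL) by Laroche, Tachet des Combes and Buckman [1]. In each state, the replacement plays actions in proportion to their discounted visitation counts. We call the original policy the *expert* and the replacement its *$\gamma$-clone*.

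It is observed in [1] that the clone depends on $\gamma$, and that counting with one discount factor while evaluating with another creates a bias. The size of this bias is left open. The most basic case is an undiscounted evaluation with a cost for each step: *if the expert always finishes within $T$ steps, how long can its clone take?*

**Theorem 1 (Restricted version of Theorem 2).** *Fix $\gamma\in(0,1)$ and let $B=e^{1/(e\gamma)}$. Define the power tower $B_0=1$, $B_{n+1}=B^{B_n}$. Let $L(\gamma,T)$ be the supremum of the expected episode length of the $\gamma$-clone, over all MDPs and all experts whose episodes last at most $T$ steps. There are constants $0<c_\gamma\le C_\gamma<\infty$ such that, for all $T\ge3$,*
$$c_\gamma\,B_{T-2}\ \le\ L(\gamma,T)\ \le\ C_\gamma\,B_{T-2}\,(\log B_{T-2})^2 .$$

At $\gamma=1$, the base is Euler's $e^{1/e}$, the largest base for which the infinite tower converges [12].

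Existing analyses of discount mismatch, in planning [5, 6] and in imitation learning [7], compare two discount factors $\gamma<\eta<1$. The basic estimate, $\frac{\eta-\gamma}{(1-\eta)(1-\gamma)}$, is infinite at $\eta=1$. To our knowledge, even the finiteness of $L$ is new. The effect differs from the compounding errors of behavior cloning [10, 11], because our clone has no estimation error. The closest phenomenon we know is the quadratic gap between a Markov chain and its lifts [8, 9], whose back-and-forth example we reuse.

We begin with an example and the definitions. Section 2 states and discusses the results, and Section 3 applies them to finite datasets and imitation. Section 4 proves the main theorem, and Section 5 concludes. The remaining proofs are in Appendix A.

### 1.1 Illustrative example

In the *line MDP*, the state is a real number. Action $a\in\mathbb R$ leads from $s$ to $s+a$, and the action *stop* ends the episode. Let $S_0$ be exponential with mean 1, and let $\gamma=1/2$.

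The expert ignores the state and plays the six actions below in order. Section 4 gives their exact values. At every state $s\ge1.27$, the clone draws among these actions with the probabilities shown.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| expert's action | $+1$ | $+0.26$ | $-0.54$ | $-2.42$ | $-21.42$ | stop |
| clone's probability | $0.285$ | $0.387$ | $0.252$ | $0.074$ | $0.003$ | $8\cdot10^{-13}$ |

Stopping is rare because the expert stops at such a state only when it started much further to the right. Moreover, the clone has a positive drift, so it may remain in this region until it stops.

Its expected episode length exceeds $10^9$. With seven actions, the same construction exceeds $10^{10^9}$. At $\gamma=0.9$, fifteen actions give more than $10^{2000}$.

### 1.2 Background and notations

An MDP has standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, an initial distribution $p_0$ on $\mathcal S$, and a transition kernel $p(\cdot|s,a)$ on $\mathcal S\cup\{s_f\}$. The episode length $\tau$ is the first time $t$ with $S_t=s_f$. Policies may be randomized and may depend on the whole history of the episode.

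For $\gamma\in(0,1]$, the occupancy measure of $\pi$ is
$$\mu^\pi_\gamma(\cdot)=\mathbb E^\pi\sum_{t<\tau}\gamma^t\,\mathbb 1\{(S_t,A_t)\in\cdot\}.$$
The same symbol denotes its marginal on $\mathcal S$. The return for a reward $r$ is $\rho^\pi_\gamma=\int r\,d\mu^\pi_\gamma$.

We write $\lambda=\log(1/\gamma)$. The number of logarithms needed to bring $y$ down to at most 1 is $\log^* y$.

### 1.3 Clones

**Definition 1 (Clone).** Suppose that $\mu=\mu^\pi_\gamma$ is finite. The $\gamma$-clone of $\pi$ is the Markovian policy $\tilde\pi_\gamma$ such that $\mu(ds,da)=\mu(ds)\,\tilde\pi_\gamma(da|s)$. Its transition kernel is $\tilde P(s,\cdot)=\int p(\cdot|s,a)\,\tilde\pi_\gamma(da|s)$.

**Lemma 1.** *For every bounded measurable $G$ on $\mathcal S\times(\mathcal S\cup\{s_f\})$,*
$$\mathbb E^\pi\sum_{t<\tau}\gamma^tG(S_t,S_{t+1})=\int\mu(ds)\int\tilde P(s,ds')\,G(s,s').$$

*Proof.* Condition the $t$-th term on the history up to $A_t$. The left side becomes $\int\mu(ds,da)\int p(ds'|s,a)G(s,s')$, and Definition 1 gives the result. ∎

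In particular, $\mu=p_0+\gamma\mu\tilde P$ on $\mathcal S$. Iterating gives $\mu^{\tilde\pi_\gamma}_\gamma\le\mu$, with equality when $\gamma<1$. Equality also holds for $\gamma=1$ [1, 4], but we do not need it. The clone thus avoids every $\mu$-null set, so its definition on such a set is immaterial. It also follows that $L(1,T)=T$.

## 2 The episode length of a clone

Let $\ell_t=\log B_t$, so that
$$\ell_0=0,\qquad \ell_{t+1}=e^{\ell_t-1+\lambda}=\frac{B_t}{e\gamma}.\tag{1}$$

**Theorem 2 (Worst-case episode length).** *Let $\gamma\in(0,1)$ and $T\ge2$. Set*
$$m_T=\sum_{t=0}^{T-2}(1-\ell_t)^+,\qquad \Lambda_T=\prod_{t=1}^{T-2}(1+2\ell_t).$$
*Then*
$$e^{-m_T}\,\ell_{T-1}\ \le\ L(\gamma,T)\ \le\ 2\Lambda_T\big(e\,\ell_{T-1}+\log(2\Lambda_T)\big).$$
*The lower bound already holds for a deterministic open-loop expert in the line MDP.*

Only the expert is assumed to terminate. Other policies in the same MDP may run forever.

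**The threshold:** One might expect discounting to be harmless when $T\ll1/(1-\gamma)$, since all the weights $\gamma^t$ are then close to 1. The relevant scale is in fact the square root of this horizon (proof in Appendix A.2).

**Theorem 3 (Phase transition).** *Let $T\to\infty$ and $(1-\gamma)T^2\to x\in(0,\infty)$.*

1. *If $x<2\pi^2$, then*
$$1+\frac x6\le\liminf\frac{L(\gamma,T)}T\le\limsup\frac{L(\gamma,T)}T\le\inf_{\sqrt{x/2}<k<\pi}\frac{4k\tan(k/2)-x}{2k^2-x}.$$
*The right side is finite, and it is $1+x/6+O(x^2)$ as $x\to0$.*
2. *If $x>2\pi^2$, then*
$$\frac{\log^*L(\gamma,T)}{T}\longrightarrow1-\pi\sqrt{2/x}.$$

Thus each step of the expert beyond about $\pi\sqrt{2/(1-\gamma)}$ adds one exponential to the worst case. For $\gamma=0.99$, this quantity is about 44.

**Long episodes have constant probability:** The large expectation need not come from an event whose probability vanishes with $T$ (proof in Appendix A.3).

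**Proposition 1.** *Let $0<\gamma<\gamma'<1$ and $T\ge2$, and let $\ell'_t,m'_T$ be the quantities above for $\gamma'$. Some expert with $T$-step episodes satisfies, for all integers $n\ge0$,*
$$\mathbb P^{\tilde\pi_\gamma}(\tau>n)\ \ge\ e^{-m'_T}\Big(1-\frac\gamma{\gamma'}\Big)\Big(1-\frac n{\ell'_{T-1}}\Big).$$

Here $m'_T$ is bounded in $T$, while $\ell'_{T-1}$ is a tower.

**Policy performance:** Suppose that rewards lie in $[0,1]$ and that the expert's episodes last exactly $T$ steps, as in the examples behind the lower bounds above. The undiscounted returns of the expert and the clone both exceed their common discounted return, by at most $L(\gamma,T)-\sum_{t<T}\gamma^t$. Hence
$$|\rho_1^{\tilde\pi_\gamma}-\rho_1^\pi|\le L(\gamma,T)-T+\tfrac12(1-\gamma)T^2 .$$
For $r\equiv1$, the bias is exactly the difference in expected length. Theorems 2 and 3 therefore also describe the worst bias of the discounted clone.

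**The opposite mismatch:** We can instead clone with undiscounted counts and evaluate with $\gamma<1$. This case has an exact extremal inequality (proofs in Appendix A.1).

**Theorem 4 (Undiscounted clone).** *Let $\mathbb E^\pi\tau<\infty$, $\gamma\in(0,1)$ and $\cosh\alpha=1/\gamma$. Then*
$$\mathbb E^{\tilde\pi_1}[\gamma^\tau]\ \le\ \mathbb E^\pi\left[\frac{\cosh((\tau-1)\alpha/2)}{\cosh((\tau+1)\alpha/2)}\right].$$
*For every law of $\tau$ with finite mean, some expert in the line MDP attains equality.*

**Corollary 1.** *Let $T\to\infty$ and $(1-\gamma)T^2\to x\in(0,\infty)$. Over all MDPs with rewards in $[0,1]$ and all experts with episodes of exactly $T$ steps,*
$$\frac1T\sup|\rho^{\tilde\pi_1}_\gamma-\rho^\pi_\gamma|\longrightarrow1-\frac{\tanh\sqrt{x/2}}{\sqrt{x/2}} .$$

Both mismatches have worst relative bias $x/6$ to first order. Only the discounted clone undergoes a phase transition.

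## 3 Direct applications

### 3.1 Offline RL: discounted counts

For a non-Markovian behavior policy, [1] proposes the estimator
$$\hat\pi(a|s)=\frac{\sum_i\gamma^{t_i}\mathbb 1\{s_i=s,\,a_i=a\}}{\sum_i\gamma^{t_i}\mathbb 1\{s_i=s\}},$$
where $t_i$ is the time step of the $i$-th recorded transition. In a deterministic environment, started from the empirical initial distribution, this is the $\gamma$-clone of the expert that replays a uniformly chosen recorded episode.

The tower in Theorem 2 relies on states of minute probability, so it is natural to ask what survives with finite data. Let $L_N(\gamma,T)$ be the supremum defining $L(\gamma,T)$, restricted to experts whose trajectory is uniform on a list of at most $N$ episodes, with repetitions allowed.

**Theorem 5 (Finite datasets).** *Let $T\to\infty$ and $(1-\gamma)T^2\to x\in(0,\infty)$. Suppose that $\log N/\log T\to\infty$ and $\log\log N=o(T)$. Then*
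$$L_N(\gamma,T)=N^{\left(\frac{x}{2\pi^2}-1\right)^++o(1)} .$$

The proof is in Appendix A.4. Above the threshold, the worst episode length grows as a power of the dataset size. This does not conflict with the Offline RL guarantees of [1], which concern the $\gamma$-discounted return.

### 3.2 Imitation by occupancy matching

Adversarial imitation [13] seeks a Markovian policy with the expert's discounted occupancy measure. Any exact solution satisfies the factorization in Definition 1, so it is the clone. Our bounds therefore apply to the solution of this objective, whichever algorithm finds it.

Two changes remove the blow-up. Undiscounted weights keep the expected length at most $T$. Adding the time step to the state keeps the length at most $T$ almost surely.

## 4 Proof of Theorem 2

The upper bound comes from evaluating the clone's value function along the expert's trajectory.

**Lemma 2.** *Let $\xi_0\in\mathbb R$ and $\delta>0$, and define $\xi_{t+1}=e^{\xi_t}-1+\lambda+\delta$. Then*
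$$L(\gamma,T)\le\frac{\xi_T-\xi_0-\lambda T}{\delta}.$$

*Proof.* Fix an expert with $\tau\le T$ and an integer $n\ge1$. Let $v(s)$ be the expectation of $\min(\tau,n)$ for the clone started at $s$, and let $v(s_f)=0$. Then $v$ is bounded and $v\le1+\tilde Pv$ on $\mathcal S$.

Along the expert's trajectory, put $v_t=v(S_t)$ and $\Phi_t=\gamma^te^{\delta v_t+\xi_t}$. For $t<\tau$, the inequality $e^z\ge1+z$ gives
$$\begin{aligned}
\Phi_{t+1}&=\gamma^te^{\delta v_t}\exp\big(\delta(v_{t+1}-v_t)-\lambda+\xi_{t+1}\big)\\
&\ge\gamma^te^{\delta v_t}\big(1+\delta(v_{t+1}-v_t)-\lambda+\xi_{t+1}\big)\\
&=\Phi_t+\delta\gamma^te^{\delta v_t}(1+v_{t+1}-v_t).
\end{aligned}$$
Summing over $t<\tau$ and applying Lemma 1 yields
$$\mathbb E^\pi[\Phi_\tau-\Phi_0]\ge\delta\int e^{\delta v}(1+\tilde Pv-v)\,d\mu\ge0 .$$
The sequence $\xi_t-\lambda t$ is increasing and $v_\tau=0$, so $\Phi_\tau\le e^{\xi_T-\lambda T}$. By Jensen's inequality,
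$$\delta\int v\,dp_0+\xi_0\le\xi_T-\lambda T .$$
Letting $n\to\infty$ proves the lemma. ∎

*Proof of Theorem 2.* **Upper bound.** Take $\delta=1/(2\Lambda_T)$ and $\xi_0=\log\delta$. For $t\ge1$, let $\varepsilon_t=\xi_t-\log\ell_t$. By (1),
$$\varepsilon_1=2\delta,\qquad\varepsilon_{t+1}=\ell_t(e^{\varepsilon_t}-1)+\delta .$$
Since $e^z-1\le2z$ on $[0,1]$, induction gives
$$0\le\varepsilon_t\le2\delta\prod_{j=1}^{t-1}(1+2\ell_j)\le1\qquad(1\le t\le T-1).$$
Therefore $\xi_T\le e\,\ell_{T-1}+\lambda$, and Lemma 2 gives the claimed bound.

**Lower bound.** In the line MDP, let $S_0$ be exponential with mean 1. The expert moves by $1-\ell_t$ at times $t=0,\dots,T-2$ and stops at time $T-1$. Thus
$$S_t=S_0+d_t,\qquad d_t=\sum_{j<t}(1-\ell_j)\le m_T\qquad(0\le t\le T-1).$$
Time $t$ contributes the density $\gamma^te^{d_t-s}\mathbb 1\{s\ge d_t\}$ to the occupancy measure. At every $s\ge m_T$, the clone therefore plays the expert's $t$-th action with probability proportional to $w_t=\gamma^te^{d_t}$.

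By (1), $w_0=1$ and $w_t=w_{t-1}/\ell_t$. The drift telescopes:
$$\sum_{t=0}^{T-2}w_t(1-\ell_t)=w_0+\sum_{t=1}^{T-2}(w_t-w_{t-1})=w_{T-2}.\tag{2}$$

Let $W=\sum_{t\le T-2}w_t$. Let $(Y_n)$ be the random walk from 0 whose steps equal $1-\ell_t$ with probability $w_t/W$, for $t\le T-2$. Its steps are at most 1, and their mean is $\nu=w_{T-2}/W>0$. We claim that
$$\mathbb P(Y_n>0\text{ for all }n\ge1)\ge\nu.\tag{3}$$
This follows from the usual duality argument [16, Ch. XII]. Reversing the first $n$ steps shows that a strict record occurs at time $n$ with probability $q_n=\mathbb P(Y_1>0,\dots,Y_n>0)$. Each record raises the maximum by at most 1, so
$$n\nu\le\mathbb E\max_{j\le n}Y_j\le q_1+\dots+q_n .$$
Dividing by $n$ and letting $n\to\infty$ proves (3).

While the clone remains in $[m_T,\infty)$, it can be realized as $S_0+Y_n$, stopped at an independent geometric time of mean $(W+w_{T-1})/w_{T-1}$. It remains there until it stops if $S_0\ge m_T$ and the event in (3) occurs. By independence,
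$$\mathbb E^{\tilde\pi_\gamma}\tau\ \ge\ e^{-m_T}\cdot\frac{w_{T-2}}W\cdot\frac{W}{w_{T-1}}=e^{-m_T}\ell_{T-1}.\qquad∎$$

*Proof of Theorem 1.* Equation (1) gives $\ell_{t+1}\ge\ell_t+\lambda$. Hence $\ell_t\to\infty$ and $m_T$ is bounded. It also gives $(1+2\ell_{t+1})\ell_t^2/\ell_{t+1}^2\to0$, so $\Lambda_T/\ell_{T-2}^2$ is eventually decreasing and therefore bounded for $T\ge3$. In particular, $\log(2\Lambda_T)=O(\ell_{T-1})$. Substitute $\ell_{T-1}=B_{T-2}/(e\gamma)$ and $\ell_{T-2}=\log B_{T-2}$ in Theorem 2. ∎

## 5 Conclusion

Matching the discounted occupancy of a $T$-step expert bounds the expected episode length in every MDP. The best such bound is linear in $T$ below $(1-\gamma)T^2=2\pi^2$ and a power tower above it. We leave open the squared logarithmic gap in Theorem 1 and the exact asymptotic value of $L/T$ below the threshold.

## A Remaining proofs

Two objects recur. The first is the *back-and-forth expert*, which visits $S_t=\min(t,T-1-t)$ for $0\le t<T$ and then terminates. Its undiscounted clone is the image under $t\mapsto\min(t,T-1-t)$ of a simple random walk started at 0 and killed at $-1$ and $T$.

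The second is, for $0<k<\pi$, the function
$$f_k(s)=2k\tan\big(k(s-\tfrac12)\big),\qquad f_k'=\tfrac12f_k^2+2k^2 .\tag{4}$$
It is smooth on a neighborhood of $[0,1]$.

Whenever $(1-\gamma)T^2\to x$, we also have $\lambda T^2\to x$ and $\gamma^T\to1$.

### A.1 The undiscounted clone

*Proof of Theorem 4.* We use the standard comparison of a chain with its symmetrization, as in [17]. Let $u(s)$ be the expectation of $\gamma^\tau$ for $\tilde\pi_1$ started at $s$, and let $u(s_f)=1$. Then $u=\gamma\tilde Pu$ on $\mathcal S$.

Along the expert's trajectory, put $u_t=u(S_t)$ and $u_{-1}=1$, and define
$$Q=\frac1\gamma\sum_{t=0}^{\tau-1}u_t^2-\sum_{t=-1}^{\tau-1}u_tu_{t+1}.$$
Lemma 1, with discount 1 and $G(s,s')=u(s)(u(s)/\gamma-u(s'))$, gives $\mathbb E^\pi Q=-\mathbb E^\pi u_0$.

For fixed $\tau$, the expression $Q$ is a positive definite quadratic form in $(u_0,\dots,u_{\tau-1})$ plus the linear term $-u_0-u_{\tau-1}$. Its minimizer solves $2u_t/\gamma=u_{t-1}+u_{t+1}$ with $u_{-1}=u_\tau=1$, so it is
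$$u_t^*=\frac{\cosh\big((t-\frac{\tau-1}2)\alpha\big)}{\cosh\big(\frac{\tau+1}2\alpha\big)} .$$
The minimum is half the linear term at $u^*$, namely $-u_0^*$. Hence $\mathbb E^\pi u_0\le\mathbb E^\pi u_0^*$, which is the claimed inequality.

The generating function of the exit time of simple random walk solves the same difference equation. The back-and-forth expert therefore attains equality. For a random length, use disjoint translates of these trajectories and let $p_0$ choose among them. ∎

*Proof of Corollary 1.* We have $\rho^\pi_\gamma=\rho_1^\pi+O(1)$ uniformly. Since $\mu^{\tilde\pi_1}_\gamma\le\mu_1^\pi$,
$$0\le\rho_1^\pi-\rho_\gamma^{\tilde\pi_1}\le T-\frac{1-\mathbb E^{\tilde\pi_1}\gamma^\tau}{1-\gamma}\le T-\frac{2\sinh(T\alpha/2)\sinh(\alpha/2)}{(1-\gamma)\cosh((T+1)\alpha/2)} .$$
The last two inequalities are equalities for the back-and-forth expert with $r\equiv1$. The limit follows from $T\alpha\to\sqrt{2x}$. ∎

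### A.2 The phase transition

*Proof of Theorem 3.* **Upper bound for $x<2\pi^2$.** Fix $k\in(\sqrt{x/2},\pi)$. Apply Lemma 2 with $\xi_0=f_k(0)/T$ and $\delta=2k^2/T^2-\lambda$, which is eventually positive. As long as $X_t=T\xi_t$ stays bounded,
$$X_{t+1}=X_t+\frac1T\Big(\frac{X_t^2}2+2k^2\Big)+O(T^{-2}).$$
This is a consistent Euler scheme for (4), so $X_T\to f_k(1)$. As $f_k(1)-f_k(0)=4k\tan(k/2)$, the bound follows. For small $x$, the choice $k=\sqrt x$ gives $1+x/6+O(x^2)$.

**Lower bound for $x<2\pi^2$.** Consider the back-and-forth expert, and let $V$ be the expected remaining length under its $\gamma$-clone. At a state $j<(T-1)/2$, the action of the first visit has weight $\gamma^j$. The action of the return visit has the smaller weight $\gamma^{T-1-j}$.

The function $U(j)=(j+1)(T-j)$ is invariant under $j\mapsto T-1-j$ and vanishes at $-1$. For $0\le j\le(T-1)/2$, it satisfies
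$$U(j)=1+\tfrac12\big(U(j-1)+U(j+1)\big),\qquad U(j+1)\ge U(j-1).$$
Thus $U\le1+\tilde PU$. The chain is finite and terminates, so iteration gives $U\le V$.

Lemma 1 with $G(s,s')=1+V(s')-V(s)$ now gives
$$V(0)=\gamma\sum_{t<T}\gamma^t+(1-\gamma)\sum_{t<T}\gamma^tV(S_t)\ \ge\ \gamma^T\Big(T+(1-\gamma)\frac{T^3}6\Big).$$

**The case $x>2\pi^2$.** The sequence $y_t=\log\ell_t$ satisfies $y_1=\lambda-1$ and $y_{t+1}=e^{y_t}-1+\lambda$. Let $n$ be its first time above 2. We estimate $n$ by the classical bottleneck calculation [14].

Fix a small $\epsilon>0$ and suppose $\lambda\le\epsilon^2$. Crossing $[-1,-\epsilon]$ and $[\epsilon,2]$ takes $O_\epsilon(1)$ steps. Inside $[-\epsilon,\epsilon]$, the increment is $(1+O(\epsilon))(y^2/2+\lambda)$, and $y^2/2+\lambda$ changes by a factor $1+O(\epsilon)$ over one step. Therefore
$$n=(1+O(\epsilon))\int_{-\epsilon}^{\epsilon}\frac{dy}{y^2/2+\lambda}+O_\epsilon(1).$$
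It follows that $n\sim\pi\sqrt{2/\lambda}$, so $n/T\to\pi\sqrt{2/x}<1$.

We have $2\le y_n\le e^2$. For $t\ge n$, both $y_{t+1}\le e^{y_t}$ and $y_{t+1}-1\ge e^{y_t-1}$ hold. Hence $\log^*\ell_{T-1}=T-n+O(1)$.

Finally, $m_T\le T$ and $\Lambda_T\le(3\ell_{T-1})^T$ for large $T$. Theorem 2 then gives $\sqrt{\ell_{T-1}}\le L(\gamma,T)\le e^{\ell_{T-1}}$ for large $T$, which completes the proof. ∎

### A.3 Long episodes with constant probability

*Proof of Proposition 1.* Use the expert of Section 4 built for $\gamma'$, with weights $w'_t$, and put $\theta=\gamma/\gamma'$. Above $m'_T$, its $\gamma$-clone uses the weights $\theta^tw'_t$. Set $w'_{-1}=0$. As in (2), summation by parts gives
$$\sum_{t=0}^{T-2}\theta^tw'_t(1-\ell'_t)=\sum_{t=0}^{T-2}\theta^t(w'_t-w'_{t-1})\ge(1-\theta)\sum_{t=0}^{T-2}\theta^tw'_t .$$
The associated walk has mean step at least $1-\theta$. The stopping probability at each step is at most $w'_{T-1}/w'_{T-2}=1/\ell'_{T-1}$. Apply (3) and the same independence argument. ∎

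### A.4 Finite datasets

*Proof of Theorem 5.* For $\kappa>0$, write
$$D(z,z')=z\big((z/z')^\kappa-1\big).$$
Throughout, $T$ is large, and constants may depend on $x$ and on the fixed parameters $\kappa,k,\epsilon$.

**Upper bound.** Fix $\kappa>(x/(2\pi^2)-1)^+$ and choose $k<\pi$ with $2k^2(1+\kappa)>x$. For $-1\le t<T$, let $q_t=\exp(f_k(t/T)/T)$. A Taylor expansion and (4) give, uniformly in $0\le t<T$,
$$(1+\kappa)q_t^\kappa-\frac\kappa\gamma q_{t-1}^{1+\kappa}-1=\frac\kappa{T^2}\big(2k^2(1+\kappa)-x+o(1)\big)\ge\frac2K,$$
where $K=CT^2$ for a suitable constant $C$.

Convexity in $z'$ gives, for every $q>0$, the tangent inequality
$$D(z,z')\ge\big((1+\kappa)q^\kappa-1\big)z-\kappa q^{1+\kappa}z' .$$
Use it with $q=q_t$ and sum. For every $1\le\tau\le T$ and all positive $z_0,\dots,z_\tau$, we obtain
$$\sum_{t<\tau}\gamma^tD(z_t,z_{t+1})\ge\frac2K\sum_{t<\tau}\gamma^tz_t-2\kappa z_\tau.\tag{5}$$

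Now take an expert uniform on at most $N$ episodes. Its clone stays in the finite set of recorded states, and it can reach termination from each of them. Its expected remaining length $V$ therefore has a finite maximum $V^*$ on this set. With $V(s_f)=0$, put
$$g=V^*-V+K,\qquad z=g^{-1/\kappa}.$$
Since $\tilde Pg=g+1$, every recorded state $s$ satisfies
$$\int\tilde P(s,ds')\,D(z(s),z(s'))=\frac{z(s)}{g(s)}\le\frac{z(s)}K .$$
Lemma 1 and (5) give $\int z\,d\mu\le2\kappa K(V^*+K)^{-1/\kappa}$.

A state attaining $V^*$ has occupancy at least $\gamma^T/N$, so $\int z\,d\mu\ge\gamma^TK^{-1/\kappa}/N$. Combining the two estimates,
$$V^*\le K\big(2\kappa KN\gamma^{-T}\big)^\kappa=N^{\kappa+o(1)} .$$

**Lower bound.** Since $L_N\ge1$, we may assume $x>2\pi^2$. Fix $0<\kappa<x/(2\pi^2)-1$, choose $\epsilon\in(0,1)$ with $2\pi^2(1+\kappa)<x(1-\epsilon)^2$, and let $n=\lfloor(1-\epsilon)T\rfloor$.

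*The trajectory.* We use the squared sine profile, which minimizes Fisher information on an interval [15], followed by a rapidly decaying tail. With $\sigma_t=\sin\frac{\pi(t+1)}{n+1}$, define
$$z_t=\sigma_t^2\quad(0\le t<n),\qquad z_{t+1}=z_t^{1+1/(4\kappa)}\quad(n-1\le t\le T-2).$$
For $t\le n-2$, the ratio $z_t/z_{t+1}$ lies in $[1/4,4]$, and Taylor's formula gives
$$D(z_t,z_{t+1})=\kappa(z_t-z_{t+1})+2\kappa(1+\kappa)(\sigma_t-\sigma_{t+1})^2+O(T^{-3}/\sigma_t).$$
Sum these terms with weights $\gamma^t$:

- The first contributes $-\kappa(1-\gamma)n/2+o(1/T)$, by summation by parts.
- The second contributes $\kappa(1+\kappa)\pi^2/n+o(1/T)$.
- The error contributes $O(T^{-2}\log T)$.

In the tail, $0\le D(z_t,z_{t+1})\le z_t^{3/4}$, and these bounds sum to $O(T^{-3/2})$. By the choice of $\epsilon$, there is $c>0$ such that
$$\sum_{t=0}^{T-2}\gamma^tD(z_t,z_{t+1})\le-\frac cT.\tag{6}$$

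*The dataset.* Let $h=T^{-3}$. Round $\log z_t$ and $\log(N/(2T^6))$ down to multiples of $h$, and call the results $d_t$ and $R$. Then $d_t\le0$ and $R\sim\log N$. The assumption $\log\log N=o(T)$ ensures that $d_{T-1}<-R$.

For each $X\in h\mathbb Z\cap[0,R]$, record $\lfloor T^3e^{R-X}\rfloor$ episodes that visit $X+d_0,\dots,X+d_{T-1}$ and then terminate. There are at most $2T^6e^R\le N$ episodes in total.

At a recorded state $s\ge0$, the clone plays the $t$-th action with probability proportional to
$$\gamma^te^{d_t}(1+O(h))\,\mathbb 1\{d_t\ge s-R\}.$$
In particular, it cannot stop there.

*The time to leave $[0,\infty)$.* Let $\phi(s)=e^{-\kappa s}$. We distinguish two ranges of recorded states.

- Suppose $0\le s\le R-3\log T$. The sign of $\tilde P\phi(s)-\phi(s)$ is the sign of the sum in (6) after rounding and after deleting the unavailable actions. Rounding changes the sum by $O(T^{-2})$. Each deleted term is at least $-z_t\ge-2T^{-3}$, so deletion increases the sum by at most $2T^{-2}$. Hence $\tilde P\phi(s)\le\phi(s)$.
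- Suppose $s>R-3\log T$. Every available action has $z_t>T^{-3}$, so it multiplies $\phi$ by at most $2\max(4^\kappa,z_t^{-1/4})\le T$. Hence $\tilde P\phi(s)\le b$, where $b=T^{1+3\kappa}e^{-\kappa R}$.

Let $\zeta$ be the clone's first time below 0. Since $\phi>1$ below 0, for every recorded starting state $s\ge2/\kappa$ we have
$$\mathbb P_s(\zeta\le j)\le\mathbb E_s\,\phi(S_{j\wedge\zeta})\le e^{-2}+jb .$$
Taking $j=\lfloor1/(4b)\rfloor$ shows that the expected length from $s$ is at least $1/(8b)$.

Finally, $d_0=-2\log T+O(1)$, so a fraction of order $T^{-2}$ of the episodes start above $2/\kappa$. It follows that
$$L_N(\gamma,T)\ge N^\kappa T^{-O(1)}=N^{\kappa-o(1)} .$$
Letting $\kappa$ approach its limiting value in each bound proves the theorem. ∎
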